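# When a Distribution Determines Its Hierarchy: A Cobham Theorem for Probabilistic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on probabilistic context-free grammars (PCFGs) are often interpreted by matching their hidden states to the grammar's constituents. The model, however, sees only a distribution on strings. We ask whether this distribution determines the hierarchy: can a small balanced binary PCFG and a small balanced ternary PCFG make the same next-token predictions? We prove that they can do so only if the average memory needed for prediction is bounded independently of depth. If grammars with multiplicatively independent branching factors and at most $n$ and $n'$ symbols per level agree, then the logarithm of the prefix rank, averaged over positions, is $O(\log n\log n')$. The grammars may be ambiguous and may use different rules at every level. The independence condition is necessary, and the bound is attained up to a constant. We also prove an approximate version for Transformers that summarize binary data along ternary boundaries.

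## 1. Introduction

Synthetic grammars are attractive for interpretability because the latent structure of the data is known. One can train a Transformer on samples and then look for the parse inside the network (Allen-Zhu & Li, 2023). Zhou, Wang & Yang (2026) carry this out for depth-bounded PCFGs. For balanced binary grammars, they construct a Transformer that summarizes each constituent at its dyadic right boundary and combines these summaries to predict. In a trained model, cutting the attention edges at offsets 1, 2 and 4 in the first three layers lowers accuracy, as their construction predicts.

This account treats the dyadic boundaries as a feature of the data. Yet the tree never reaches the learner. If a small ternary grammar generated the same distribution, it would give the same training problem and suggest offsets 1, 3 and 9. This does occur: a hidden Markov model has a small grammar for every branching factor. The question is whether it can occur for a distribution that needs its hierarchy.

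Earlier work does not decide this. Comparisons of tree-shaped models show that some, or almost all, parameter choices for one tree are expensive for another (Buczyńska et al., 2015; Cohen et al., 2018). They do not describe the distributions that are cheap for both. Cobham's theorem (1969) does describe the objects generated in two bases, but it concerns a single sequence produced by the same deterministic rules at every level.

We answer the question for all balanced grammars, at every finite depth.

**Main contributions.**

- We prove that the average memory of any distribution is at most a constant times the product of the logarithms of its widths in two multiplicatively independent bases (Theorem 4.1). Hence, when memory grows with depth, the branching factor of a bounded-width grammar is unique up to rational powers.
- We show that this fails for every dependent pair of bases (Section 3). For bases 2 and 3, it is sharp both when one width is constant and when the two widths are comparable (Theorem 4.2).
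- We bound from below the excess loss of any predictor that compresses binary data along ternary blocks, whatever its depth and nonlinearities (Theorem 4.3).

## 2. Preliminaries

Logarithms have base 2, and $(s,t]=\{s+1,\dots,t\}$.

### 2.1. Balanced Grammars

**Definition 2.1** (Balanced $b$-ary PCFG). A $b$-ary grammar of depth $K$ has symbol sets $\mathcal N_0=\Sigma,\mathcal N_1,\dots,\mathcal N_K$, where $\mathcal N_K$ contains only the start symbol. For $k\ge1$, each symbol of $\mathcal N_k$ has a probability distribution over right-hand sides in $\mathcal N_{k-1}^{\,b}$. The *width* is $\max(2,\max_k|\mathcal N_k|)$. The intervals $(ib^k,(i+1)b^k]$ are the *aligned blocks* of level $k$.

For $b=2$, this is Definition 4.1 of Zhou et al. (2026). A grammar *realizes* a law $\mu$ on $\Sigma^L$ if $L\le b^K$ and its first $L$ tokens have law $\mu$. Thus two grammars realize the same law exactly when their first $L$ next-token predictions agree. We write $n_b(\mu)$ for the least width of a $b$-ary grammar realizing $\mu$.

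Integers $a,b\ge2$ are *multiplicatively independent* if $a^i\ne b^j$ for all $i,j\ge1$.

### 2.2. Prefix Rank and Memory

The *prefix rank* $\rho(t)$ is the rank of the matrix $[\mu(uz)]_{u\in\Sigma^t,\,z\in\Sigma^{L-t}}$. It is the dimension spanned by the conditional laws of the continuation. It is also the least state dimension at time $t$ of a position-dependent linear recurrence that computes $\mu$ (Oseledets, 2011). The *memory* of $\mu$ is

$$M(\mu)=\frac1L\sum_{t=1}^{L}\log\rho(t).$$

A prefix is a union of $O(K)$ aligned blocks, so a grammar of fixed arity and width $n$ has memory $O(K\log n)$.

For approximate statements we use mutual information. Let $X\sim\mu$ and fix a horizon $m$. Put $\iota(t)=I(X_{(t-m,t]};X_{(t,t+m]})$ for $m\le t\le L-m$, and $\iota(t)=0$ otherwise. The *predictive information* is $\mathcal I_m=\frac1L\sum_t\iota(t)$.

### 2.3. Predictors with Boundary Summaries

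Let $Y_i=X_{((i-1)m,im]}$. An autoregressive model $\nu$ has a *$B$-bit bottleneck at scale $m$* if, for every $i$, its conditional law of $Y_{i+1}$ depends only on $Y_{<i}$ and on some function $\sigma_i(Y_{\le i})\in\{0,1\}^B$.

For example, take a causal Transformer in which positions after a block can attend, within that block, only to its last position. If the keys and values read there total $B$ bits, the model has a $B$-bit bottleneck. This is the wiring of the local-to-global construction, at finite precision.

## 3. Distributions with More Than One Hierarchy

> **Question 1.** When do small grammars of different arities generate the same distribution?

**Flat sources.** A hidden Markov model with $s\ge2$ states has $n_b\le\max(s^2,|\Sigma|)$ for every $b$: label each node by the hidden states at its two ends. Its memory is at most $\log s$.

**Dependent arities.** Suppose $a=c^i$ and $b=c^j$. Split each $a$-ary rule into $i$ levels of $c$-ary rules, using tuples of children as intermediate symbols. Add levels above the root until the depth is a multiple of $j$, and then keep every $j$th level. This gives $n_b(\mu)\le n_a(\mu)^a$.

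**A source with growing memory.** For $a\ge3$, define the $a$-ary *echo grammar* as follows. Its symbols are bits, its start symbol is $0$, and its rules are

$$x\to x\,y\,y\,0^{a-3},\qquad y\text{ a fresh uniform bit}.$$

The label of a node equals the first token below it. The string therefore consists of zeros and independent pairs of equal random bits, at positions $(ai+1)a^k+1$ and $(ai+2)a^k+1$. Each pair that straddles a cut doubles the rank. So $\log\rho(t)$ is the number of digits 1 in the base-$a$ expansion of $t-1$, and $M=K/a$ at depth $K$.

For dependent $a$ and $b$, the $a^2$-ary echo grammar thus has bounded $n_a$ and $n_b$ but unbounded memory. For even $K$, the 4-ary echo grammar of depth $K/2$ splits into a *binary echo grammar* of depth $K$, width 4 and memory $K/8$.

> **Answer 1.** Flat sources admit every arity, and multiplicatively dependent arities are interchangeable.

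## 4. Uniqueness of the Hierarchy: A Theoretical Account

> **Question 2.** Can a distribution with growing memory have small grammars in two independent arities?

### 4.1. Main Results

**Theorem 4.1.** *Let $a,b$ be multiplicatively independent. There is a constant $C=C(a,b)$ such that every law $\mu$ on $\Sigma^L$ satisfies*

$$M(\mu)\le C\,\log n_a(\mu)\,\log n_b(\mu).$$

The right side involves neither length nor depth. Theorem B.9 gives a stronger form that bounds $\rho(t)$ at all but an $\varepsilon$ fraction of positions.

In particular, *every* binary grammar of width $n$ and memory $M$ requires ternary width $2^{\Omega(M/\log n)}$. For constant $n$ and memory linear in the depth, this is exponential in the depth.

**Theorem 4.2** (Sharpness).

1. *The binary echo grammar of depth $K$ has $n_2\le4$, $n_3\le4^K$ and $M=K/8$.*
2. *For every $h\ge1$, there are laws of arbitrarily large length with $n_2,n_3\le2^{16h}$ and $M\ge h^2/8$.*

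The second part shows that the product in Theorem 4.1 cannot be replaced by a sum.

> **Answer 2.** No. Two independent hierarchies of bounded width force bounded memory.

### 4.2. Proof Sketch

**Contexts as scalars.** Slide a window along the string. Fixing the tokens outside it gives a function of the tokens inside it, and we need to bound the dimension these functions span. The difficulty is that the outside changes as the window moves. We record the entire outside as a noncommutative scalar. The law becomes a sequence of vectors over a division ring, and each grammar forces the aligned segments of this sequence into a space of small dimension.

**Moving a cut.** The two grids of aligned blocks meet at many nearby offsets. Comparing these offsets gives a linear recurrence on most of the string. The recurrence expresses any window through a few windows near an aligned boundary. A cut at scale $l$ can then be exchanged for a cut at scale $l^{1-\delta}$, at a bounded cost in rank.

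**From one scale to all scales.** Repeating the exchange would leave a factor that grows with depth. We use it only to find one scale $l$ at which all windows together span at most $l$ dimensions. A lemma of Bergman then bounds all longer windows at once. The full proof is in Appendix B.

### 4.3. Approximate Predictors

> **Question 3.** Does the wrong hierarchy still have a cost if the model only needs a small loss?

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\mu$ be the law of a binary grammar of width $n$ and depth $K$, with $L=2^K$. Let $m\ge3$ be a power of 3 with $K\ge Cn^2\log^2m$. If $\nu$ has a $B$-bit bottleneck at scale $m$, or is realized by a ternary grammar of width at most $2^B$, then*

$$\frac1L\,\mathrm{KL}(\mu\,\|\,\nu)\ \ge\ \frac{\mathcal I_m-B-C\log^2n}{m}.$$

The bottleneck constrains only one position in $m$, whereas $\mathcal I_m$ averages over all positions. The main step is to show that a binary grammar cannot make the ternary boundaries unusually easy (Appendix D).

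For the binary echo grammar, counting pairs at distance at most $m$ gives $\mathcal I_m\ge\frac18\log m-1$. Taking $\log m=8B+O(1)$ shows that $B$-bit bottlenecks at all ternary scales cost $\Omega(2^{-8B})$ bits per token, once $K$ exceeds a large constant times $(B+1)^2$. At dyadic scales, the 2-bit node label is a lossless summary.

> **Answer 3.** Yes. A summary at ternary boundaries must carry the predictive information of an average position, up to $O(\log^2 n)$ bits, or pay the difference in loss.

## 5. Conclusion and Discussion

For balanced grammars of bounded width and growing memory, the distribution determines the arity up to multiplicative dependence. In this regime, the dyadic boundaries of the local-to-global mechanism belong to the data. For flat sources they need not, so memory is worth computing before a sampled grammar is used to interpret a model.

Our results identify the arity and say nothing about the nonterminal labels. Theorem 4.3 restricts models with boundary summaries and does not apply to unrestricted attention. We also leave open grammars that mix rule lengths within a level, such as those in the main probing experiments of Zhou et al. (2026).

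## A. Related Work

**Transformers and Hierarchical Grammars.** Zhou et al. (2026) and Nandakumar et al. (2026) construct Transformers from a given bounded-depth grammar. Parley et al. (2026) study how random layered grammars are learned, and Gaitonde et al. (2026) study the effect of short context windows on hierarchical data. Hsu et al. (2012) ask when the parameters of a parsing model are identifiable. We compare different tree shapes, with no genericity assumption.

**Cobham-Type Theorems.** Cobham (1969) proved that a sequence automatic in two independent bases is eventually periodic. Bell (2007) extended this to regular sequences and Durand (2011) to substitutions. Mol et al. (2018) give a finite version that requires agreement on a prefix of doubly exponential length. These results concern one sequence and level-independent rules. A single string always has prefix rank 1, so the quantity we bound has no counterpart there. The idea of comparing two grids at nearby offsets comes from Krebs (2018).

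**Tree Tensor Networks.** A balanced grammar is a tree tensor network whose tensors are shared within each level, and prefix ranks are tensor-train ranks. Buczyńska et al. (2015), Cohen et al. (2018), and Garzón Mora & Haase (2026) study when one tree format can express all tensors of another. Theorem 4.1 constrains every tensor in the *intersection* of two formats with shared weights. Its proof does not use positivity of the weights.

## B. Proof of Theorem 4.1

Fix multiplicatively independent $a,b$. Implied constants depend only on $a$ and $b$. By symmetry, assume $n:=n_a(\mu)\le n':=n_b(\mu)$, and put $N=(n')^3$.

We use two published results.

- **Mal'cev–Neumann theorem** (Lam, 2001, §§6 and 14). If a group has a total order invariant under left and right multiplication, then its real group ring embeds in a division ring. Free groups have such orders. So do their direct products, under the lexicographic order.
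- **Bergman's lemma** (Krause & Lenagan, 2000, Lemma 2.4). Let a set of words over a finite alphabet be closed under taking contiguous subwords. If it has at most $l$ words of length $l$ for some $l\ge1$, then it has at most $l^3$ words of each greater length.

### B.1. Slices and Ranks

A *slice* on a set $Z$ of positions is a function on $\Sigma^Z$ obtained from $\mu$ by fixing all other tokens. Let $S(Z)$ be the real span of these slices, and let $r(Z)=\dim S(Z)$. This is the rank of $\mu$ as a matrix indexed by $\Sigma^Z\times\Sigma^{Z^c}$. Hence $r(Z)=r(Z^c)$ and $\rho(t)=r((0,t])$. We write $S(t,l)=S((t,t+l])$, viewed inside $\mathbb R^{\Sigma^l}$.

The next inequality is known (see Cadney et al., 2014).

**Lemma B.1.** *Each of $r(Z\cap Z')$, $r(Z\cup Z')$ and $r(Z\setminus Z')$ is at most $r(Z)r(Z')$.*

*Proof.* Choose $r(Z)$ slices that span $S(Z)$. View each as a matrix with rows indexed by $\Sigma^{Z\cap Z'}$. It is a submatrix of the matrix defining $r(Z')$, so its rank is at most $r(Z')$. The columns of these matrices together span $S(Z\cap Z')$. The other two bounds follow by taking complements. ∎

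**Lemma B.2.** *For each level $k$ of a grammar realizing $\mu$, there is a space $V_k$ of dimension at most the width with the following property. If $Z\subseteq(0,L]$ consists of $j$ consecutive aligned blocks of level $k$, then $S(Z)\subseteq V_k^{\otimes j}$.*

*Proof.* Let $V_k$ be spanned by the laws of the yields of the level-$k$ symbols. Given all level-$k$ labels, the blocks are independent with these laws. Sum over the labels. ∎

By these lemmas, any union of $j$ aligned $a$-ary blocks has rank at most $n^j$.

### B.2. Contexts as Scalars

Let $F$ be the free group on $\Sigma$, and embed $\mathbb R[F\times F]$ in a division ring $\mathbb D$. Scalars from $\mathbb D$ act on the left. For $0\le t\le L-l$, define $f_l(t)\in\mathbb D^{\Sigma^l}$ by

$$f_l(t)[x]=\sum_{u\in\Sigma^t,\ z\in\Sigma^{L-t-l}}\mu(uxz)\,(u,z^{-1}).$$

**Lemma B.3.**

1. *Let $p\ge l$ be a power of $a$ or of $b$. The segments $(f_l(ip+s))_{0\le s<2p}$ with $(i+3)p\le L$ span a $\mathbb D$-space of dimension at most $N$.*
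2. *If $l\le m$, every $\mathbb D$-linear relation among the vectors $f_m(t)$ also holds among the vectors $f_l(t)$.*
3. *If $f_l(t)$ lies in the $\mathbb D$-span of vectors $f_l(t_e)$, then $S(t,l)\subseteq\sum_eS(t_e,l)$.*

*Proof.* (1) Let $(y_j)$ be a basis of $V_k^{\otimes3}$, where level $k$ has block length $p$. It has at most $N$ elements. For $|u|=ip$ and $|w|=3p$, Lemma B.2 gives $\mu(uwz)=\sum_jc_j(u,z)y_j(w)$. Since $(u,z^{-1})(u',z'^{-1})=(uu',(z'z)^{-1})$,

$$f_l(ip+s)[x]=\sum_j\Big(\sum_{u,z}c_j(u,z)(u,z^{-1})\Big)\Big(\sum_{u'\in\Sigma^s,\,z'}y_j(u'xz')(u',z'^{-1})\Big).$$

The first factor does not depend on $s$ or $x$. The second does not depend on $i$.

(2) We have $f_l(t)[x]=\sum_{x'\in\Sigma^{m-l}}f_m(t)[xx']\,(1,x'^{-1})$, and multiplication on the right is left-linear.

(3) Let $\eta\in\mathbb R^{\Sigma^l}$. Distinct pairs $(u,z)$ give distinct group elements. Therefore $\sum_xf_l(t)[x]\,\eta(x)=0$ if and only if $\eta$ annihilates $S(t,l)$. This expression is left-linear in $f_l(t)$. So any $\eta$ that annihilates every $S(t_e,l)$ also annihilates $S(t,l)$. ∎

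### B.3. Choice of Scales

For a prime $\pi$, write the $\pi$-part of $a$ as $a^{\alpha_\pi}$ and that of $b$ as $b^{\beta_\pi}$. Both families of exponents sum to 1, and they differ by independence. Choose $\pi$ with $2\delta:=\alpha_\pi-\beta_\pi>0$. If $p$ is a power of $a$ and $q$ is the power of $b$ in $[p,bp)$, then $p/\gcd(p,q)\ge p^{\alpha_\pi}/q^{\beta_\pi}$. Hence

$$\gcd(p,q)\le b\,p^{1-2\delta}.\tag{1}$$

Fix $0<\varepsilon\le1$, and define:

- $l_0$, the least power of $a$ with $l_0^{\delta}\ge a^2bN^2$;
- $\Lambda$, the least power of $a$ with $\Lambda\ge8bN/\varepsilon$;
- $m$, the largest power of $a$ with $\Lambda^6m\le L$;
- $P=\Lambda m$, and $Q$, the power of $b$ in $[P,bP)$.

Note that $\log N\le\log l_0=O(\log N)$. Until Section B.6, assume $L>\Lambda^{C_0}$, where $C_0=C_0(a,b)$ is large enough that $m\ge al_0$ and $m^{2\delta}\ge b\Lambda^6$.

A *cell* is an integer $c\ge0$ with $cP+3Q\le L$. Its *offset* is $\theta_c=cP\bmod Q$. There are at most $L/P\le\Lambda^6$ cells. By (1), $Q/\gcd(P,Q)\ge\Lambda^6$, so distinct cells have distinct offsets.

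### B.4. Recurrences on Most Cells

The count in the next proof resembles Seidenberg's (1959) proof of the Erdős–Szekeres theorem.

**Lemma B.4.** *Let $v_c$ and $u_c$ be vectors indexed by a finite totally ordered set, each family spanning at most $N$ dimensions. One can delete at most $N^2$ indices so that, among the remaining indices, every $c$ satisfies*

$$\text{(i) }v_c\in\operatorname{span}\{v_{c'}:c'<c\}\qquad\text{or}\qquad\text{(ii) }u_c\in\operatorname{span}\{u_{c'}:c'>c\}.$$

*Proof.* Delete indices that violate both conditions, one at a time. Just before deleting $c$, record the pair

$$\big(\dim\operatorname{span}\{v_{c'}:c'\le c\},\ \dim\operatorname{span}\{u_{c'}:c'\ge c\}\big)\in\{1,\dots,N\}^2,$$

computed over the current indices. Because $c$ violates (i), any smaller index deleted later has a strictly smaller first entry. Because $c$ violates (ii), any larger index deleted later has a strictly smaller second entry. The recorded pairs are therefore distinct. ∎

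Call a cell $c$ *good* if there are $h\le m$ and $\gamma_0,\dots,\gamma_{h-1}\in\mathbb D$ with

$$f_l(cP+s+h)=\sum_{e<h}\gamma_e\,f_l(cP+s+e)\qquad(l\le m,\ 0\le s<P-m).\tag{2}$$

**Lemma B.5.** *All but $3bN^3\Lambda$ cells are good.*

*Proof.* Put

$$v_c=(f_m(cP+s))_{0\le s<P},\qquad u_c=(f_m(cP-\theta_c+s))_{0\le s<2Q}.$$

Both families span at most $N$ dimensions by Lemma B.3(1), and $v_c(s)=u_c(s+\theta_c)$.

Let $w=\lfloor m/N\rfloor\ge m/(2N)$. Group the cells by $\lfloor\theta_c/w\rfloor$. There are at most $Q/w+1\le3bN\Lambda$ groups. Order each group by offset and apply Lemma B.4. We show that every surviving cell is good.

For a survivor $c$ in a fixed group and $0\le\phi\le m$, let $y_{c,\phi}=(v_c(\phi+s))_{0\le s<P-m}$. Suppose $\phi\ge w$.

- In case (i), $y_{c,\phi}$ is a combination of vectors $y_{c',\phi}$ with $\theta_{c'}<\theta_c$.
- In case (ii), it is a combination of vectors $y_{c',\phi-\Delta}$ with $\Delta=\theta_{c'}-\theta_c\in[1,w)$.

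Either way, $2\phi+\theta_c$ strictly decreases. By induction, every $y_{c,\phi}$ lies in the span of those with $\phi<w$. For fixed $\phi$, the vector $y_{c,\phi}$ is a fixed projection of $v_c$, so this span has dimension at most $Nw\le m$.

Thus $y_{c,0},\dots,y_{c,m}$ are dependent, and some $y_{c,h}$ is a combination of its predecessors. This is (2) for $l=m$. Lemma B.3(2) gives it for smaller $l$. ∎

Fix a good cell $c$. Its *core* is the set of integers $\mathcal C=[cP+m,\ cP+P-m)$.

**Lemma B.6.** *Let $l\in[l_0,m]$ be a power of $a$, and let $H\subseteq\mathcal C$ consist of at least $l^{1-\delta}/a^2$ consecutive integers. For each $t\in\mathcal C$, there are $N^2$ points $t_e\in H$ with $S(t,l)\subseteq\sum_eS(t_e,l)$.*

*Proof.* Use (2) to extend $g(s)=f_l(cP+s)$, $0\le s<P-m$, to an infinite sequence that satisfies the recurrence everywhere. Let $\tau$ be the shift on sequences, which is $\mathbb D$-linear.

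The spaces $\operatorname{span}\{\tau^{s'}g:s'\ge s\}$ have dimension at most $m$ and decrease with $s$. Each is the image of the previous one under $\tau$. So for $s\ge m$ they all equal one space $\mathcal M$, on which $\tau$ is bijective. Let $R=\dim\mathcal M\le m$. Every element of $\mathcal M$ satisfies some monic recurrence of order at most $R$, so it is zero if its first $R$ terms vanish.

Let $p$ be a power of $a$ with $\max(l,R)\le p\le m$. Let $q$ be the power of $b$ in $[p,bp)$, and put $d=\gcd(p,q)$. Since $\Lambda\ge8bN$, the core contains $N+1$ consecutive segments of length $p$ that start at multiples of $p$. They are dependent by Lemma B.3(1). Hence some nontrivial combination $\sum_{i=0}^N\alpha_i\tau^{s_0+ip}g$, with $s_0\ge m$, vanishes on its first $p\ge R$ terms and is therefore zero. Since $\tau$ is bijective on $\mathcal M$, this relation holds for every $s_0\ge m$. The same argument gives such a relation with step $q$.

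By these two relations, for each $s\ge m$ the sequences $\tau^{s+ip+jq}g$ with $i,j\ge0$ are spanned by those with $i,j<N$. They include $\tau^{s+ed}g$ for all large $e$. As $\tau$ is injective on $\mathcal M$, the space

$$\mathcal M_s=\operatorname{span}\{\tau^{s+ed}g:e\ge0\}$$

has dimension at most $N^2$. It is therefore spanned by its generators with $e<N^2$. The map $\tau^d$ sends $\mathcal M_s$ injectively into itself, so $\mathcal M_{s+d}=\mathcal M_s$. Summing over residues modulo $d$ and using (1) and $p\ge l_0$,

$$R\le N^2d\le p^{1-\delta}/a^2.\tag{3}$$

If $R>l$, take $p$ to be the least power of $a$ with $p\ge R$. Then $p<aR$, which contradicts (3). So $R\le l$, and we may take $p=l$.

By (3), $H$ now contains a progression $t_e=t_0+ed$, $0\le e<N^2$, with $t_0\equiv t\pmod d$. Then $\tau^{t-cP}g$ is a combination of the sequences $\tau^{t_e-cP}g$. Take first terms and apply Lemma B.3(3). ∎

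### B.5. From Recurrences to Rank Bounds

For a power $l$ of $a$, let $\lambda_l(t)=r((t,t'])$, where $t'$ is the least multiple of $l$ with $t'\ge t$.

**Lemma B.7** (Moving a cut). *Let $al\le m$ and $t,t_e\in\mathcal C$. If $S(t,al)\subseteq\sum_eS(t_e,al)$, then $\lambda_l(t)\le n^2\sum_e\lambda_l(t_e)$.*

*Proof.* For $z\in\Sigma^{(a-1)l}$, let $E_z$ be the linear map that sends $y\in\mathbb R^{\Sigma^{al}}$ to the function $x\mapsto y(xz)$. Put $G(t)=\max_z\dim E_zS(t,al)$. The hypothesis gives $G(t)\le\sum_eG(t_e)$. It suffices to show that

$$\lambda_l(t)/n\le G(t)\le n\lambda_l(t)\qquad(t\in\mathcal C).$$

For the upper bound, note that $t+l\le t'+l\le t+al$. Hence $E_zS(t,al)$ lies in the image of $S((t,t'+l])$ under the map that sets the last $t'-t$ tokens to the first letters of $z$. This image has dimension at most $r((t,t'+l])\le n\lambda_l(t)$.

For the lower bound, choose at most $n$ slices that span $S((t'-l,t'])$. Let $z_i\in\Sigma^{L-t'}$ be their right contexts. Then $S((t,t'])$ is spanned by the functions $x\mapsto\mu(uxz_i)$ with $u\in\Sigma^t$. For fixed $i$, these functions lie in a linear image of $E_zS(t,al)$, where $z$ is the part of $z_i$ on $(t+l,t+al]$. So $\lambda_l(t)\le nG(t)$. ∎

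**Lemma B.8.** *Every interval $W\subseteq(cP+m,\ cP+P-m]$ of length $m/a$ satisfies $\log r(W)=O(\log n\log N)$.*

*Proof.* **Descending through scales.** Let $\lambda^*_l=\max_{t\in\mathcal C}\lambda_l(t)$. For a power $l$ of $a$ in $[l_0,m/a]$, let $l'$ be the largest power of $a$ with $l'\le l^{1-\delta}$, and put

$$H_l=(cP+2m-l',\ cP+2m].$$

For $t\in H_l$ we have $\lambda_l(t)=\lambda_{l'}(t)$. Also $l'\ge(al)^{1-\delta}/a^2$, so Lemma B.6 applies to $H_l$ with window length $al$. Lemma B.7 then gives

$$\lambda^*_l\le n^2N^2\lambda^*_{l'}.$$

Let $\xi\ge2$ be an integer, and put $l_1=\min(l_0^{\xi},m/a)$. Starting from $l_1$, the scale falls below $l_0$ after $O(\log\xi)$ steps. There, the interval defining $\lambda$ is a union of $O(\log l_0)$ aligned blocks. Hence

$$\log\lambda^*_{l_1}=O\big((\log\xi+\log n)\log l_0\big),$$

with a constant independent of $\xi$. We can therefore fix $\xi=O(\log n)$ so that $n(\lambda^*_{l_1})^2\le l_0^{\delta\xi}$.

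**One scale of small dimension.** Let $\mathcal F=\sum_{t\in\mathcal C}S(t,l_1)$. By Lemma B.6, the terms with $t\in H_{l_1}$ already span $\mathcal F$. For such $t$, let $t'$ be the least multiple of $l_1$ with $t'\ge t$. Then

$$(t,t+l_1]=\big((t,t']\cup(t',t'+l_1]\big)\setminus(t+l_1,t'+l_1].$$

Both $t$ and $t+l_1$ lie in the core, so this window has rank at most $n(\lambda^*_{l_1})^2$ by Lemma B.1. Thus

$$\dim\mathcal F\le l_1^{1-\delta}\,l_0^{\delta\xi}\le l_0^\xi.$$

If $l_1=m/a$, then $S(W)\subseteq\mathcal F$ and we are done.

**All larger scales.** Otherwise $l_1=l_0^\xi<m/a$ and $\dim\mathcal F\le l_1$. We pass to leading words, as in the proof of Bergman's gap theorem. The *leading word* of a nonzero function on $\Sigma^l$ is the lexicographically first word in its support. A subspace has exactly as many leading words as its dimension.

Suppose $uxz$ is the leading word of $y\in S(W)$, with $|x|=l_1$. Then $x$ is the leading word of the function $x'\mapsto y(ux'z)$, which lies in $\mathcal F$. So the leading words of $S(W)$ have at most $l_1$ distinct subwords of length $l_1$. Bergman's lemma, applied to the set of all their subwords, gives $r(W)\le l_1^3=l_0^{3\xi}$. ∎

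### B.6. Main Theorem

**Theorem B.9.** *Let $a,b$ be multiplicatively independent, and suppose $n=n_a(\mu)\le n'=n_b(\mu)$. For every $0<\varepsilon\le1$, all but at most $\varepsilon L$ positions $t$ satisfy*

$$\log\rho(t)=O\big(\log n\cdot\log(n'/\varepsilon)\big).$$

*Proof.* Note that $\log\Lambda=O(\log(n'/\varepsilon))$. If $L\le\Lambda^{C_0}$, every prefix is a union of $O(\log\Lambda)$ aligned $a$-ary blocks, and the bound holds for all $t$.

Otherwise, let $c$ be a good cell and let $t\in(cP+2m,\ cP+P-m]$. Put $W=(t-m/a,t]$, and let $t'$ be the largest multiple of $m/a$ with $t'\le t$. Then $(0,t]=(0,t']\cup W$. Since $aL/m\le\Lambda^8$, the prefix $(0,t']$ is a union of $O(\log\Lambda)$ aligned blocks. Lemmas B.1 and B.8 give the bound at $t$.

It remains to count the other positions. At most $3Q$ lie beyond the last cell. At most $3m$ are omitted from each good cell, and $P$ from each of the other cells. By Lemma B.5 and $\Lambda^6m\le L$, the total is at most

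$$3Q+\frac{3L}{\Lambda}+3bN^3\Lambda P\ \le\ \frac{(6b+3)L}{\Lambda}\ \le\ \varepsilon L.\qquad∎$$

Taking $\varepsilon=2^{-i}$ shows that $\log\rho(t)$ exceeds $O(\log n)(\log n'+i)$ on at most a $2^{-i}$ fraction of positions. Summing over $i$ proves Theorem 4.1.

## C. Proof of Theorem 4.2

Take disjoint pairs of positions in $(0,T]$ and repeat them with period $T$. Give both tokens of each pair the same uniform letter from $\{0,\dots,v-1\}$, independently across pairs, and set all other tokens to 0. Call this a *pair law*. On a whole number of periods, $\log\rho(t)$ equals $\log v$ times the number of pairs that straddle $t$. An interval *separates* a pair if it contains exactly one of its positions.

**Lemma C.1.** *If every aligned $b$-ary block separates at most $s\ge1$ pairs, then every prefix of the pair law has $n_b\le Tv^s$.*

*Proof.* Label each nonterminal below the root by its starting position modulo $T$ and the letters of the pairs that its block separates. To expand a node, draw fresh letters for the pairs that join two different children, and pass each child the letters it needs. The root also draws the letters of the pairs that it separates. Nodes of level 1 emit their tokens. ∎

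**Part 1.** In the binary echo grammar, at most $K/2$ pairs straddle any cut. So an interval separates at most $K$ pairs. Apply Lemma C.1 with $T=2^K$ and $v=2$. The other claims were shown in Section 3.

**Part 2.** Put $v=2^h$ and $T=64^h81^h$. For $0\le i<h$, let $\ell_i=64^i$, and let $q_i$ be the least power of 3 greater than $64\ell_i$. A *slot* of scale $i$ is an interval $(s,s+4\ell_i]$ with $4\ell_i\mid s$. It proposes the pair $\{s+\ell_i+1,\ s+3\ell_i\}$.

Process the scales from largest to smallest. Accept a pair unless its slot contains a multiple of $q_i$ or a position of an accepted pair of larger scale. The accepted pairs are disjoint and have period $T$. At each scale, the fraction of rejected slots is at most

$$\frac{4\ell_i}{q_i}+\sum_{j>i}\frac{2\ell_i}{\ell_j}\le\frac1{16}+\frac2{63}<\frac12.$$

An accepted pair straddles at least a quarter of the positions in its slot. Hence $M\ge h\cdot\frac18\log v=h^2/8$ whenever $T\mid L$.

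Now take an aligned binary or ternary block of length $p$, and count the pairs that it separates.

- **Scales with $\ell_i\ge p$.** Take the smallest such scale with a paired position in the block. The block lies inside the corresponding slot, which contains no position of another pair of that scale or above. These scales contribute at most one pair.
- **The scale with $\ell_i<p\le64\ell_i$.** At most one pair straddles each end of the block.
- **Scales with $64\ell_i<p$.** The ends of the block are multiples of $4\ell_i$ or of $q_i$. No accepted pair straddles them.

Lemma C.1 gives $n_2,n_3\le Tv^3=41472^h\le2^{16h}$. ∎

## D. Proof of Theorem 4.3

In this appendix, $m$, $n$, $K$ and $L$ are as in Theorem 4.3, and implied constants are absolute. For a residue $x$ modulo $m$, put

$$J(x)=\frac mL\sum_{t\equiv x\ (\mathrm{mod}\ m)}\iota(t).$$

Then $\mathcal I_m$ is the average of $J$. The theorem follows from Lemmas D.1 and D.3.

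**Lemma D.1.** $\ \mathrm{KL}(\mu\|\nu)/L\ge(J(0)-B-3\log n)/m$.

*Proof.* Let $T=\lfloor L/m\rfloor$, so that $\sum_{i=1}^{T-1}\iota(im)=LJ(0)/m$.

Suppose $\nu$ has a bottleneck. In the chain rule for KL divergence, the term of $Y_{i+1}$ is at least

$$H(Y_{i+1}\mid Y_{<i},\sigma_i)-H(Y_{i+1}\mid Y_{\le i})\ \ge\ \iota(im)-I(Y_{<i};Y_{i+1})-B.$$

At most three dyadic blocks, of a common length in $(m/2,m]$, cover $Y_{i+1}$, and they do not meet $Y_{<i}$. Given their labels, $Y_{i+1}$ is independent of $Y_{<i}$. So $I(Y_{<i};Y_{i+1})\le3\log n$. Sum over $i$.

Suppose instead that $\nu$ comes from a ternary grammar. Let $\bar\alpha$ be the average of the yield laws of its symbols with block length $m$. Then $\nu(y_1,\dots,y_T)\le2^{BT}\prod_i\bar\alpha(y_i)$. Therefore

$$\mathrm{KL}(\mu\|\nu)\ge\sum_iH(Y_i)-H(Y_{\le T})-BT\ge\sum_{i=1}^{T-1}\iota(im)-BT.\qquad∎$$

Let $k=\lceil3\log m\rceil$. Choose a level-$k$ node of the binary tree by a uniform index $i\in[0,2^{K-k})$, and let $A$ be its random label. For a symbol $\alpha$, put

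$$G_\alpha(x)=m\Pr[A=\alpha,\ i\equiv x\ (\mathrm{mod}\ m)].$$

Let $m_0$ be the largest divisor of $m$ below $2n$. The next proof is a character-sum argument on digits, in the style of Gelfond (1968).

**Lemma D.2.** *If $x\equiv x'\pmod{m_0}$, then $\sum_\alpha|G_\alpha(x)-G_\alpha(x')|\le2/m$.*

*Proof.* Fourier inversion on $\mathbb Z_m$ gives $G_\alpha(x)=\sum_\chi\overline{\chi(x)}\,\mathbb E[\chi(i)1_{A=\alpha}]$. A character of order below $2n$ has order dividing $m_0$, so it takes the same value at $x$ and $x'$. It suffices to show, for each $\chi$ of order $o\ge2n$, that

$$\sum_\alpha\big|\mathbb E[\chi(i)1_{A=\alpha}]\big|\le m^{-2}.\tag{4}$$

Walk from the root to node $i$, reading the digits of $i$ in groups of $\lceil\log m\rceil$. Let $z_\alpha$ be the expectation of $\chi$ applied to the part of $i$ read so far, times the indicator that the current label is $\alpha$. A group with value $D$ updates this vector to

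$$z'_\beta=\sum_\alpha z_\alpha\,\mathbb E_D\big[\chi'(D)\Pr(\beta\mid\alpha,D)\big].$$

Here $\chi'$ is $\chi$ composed with multiplication by a power of 2, so it also has order $o$. Fix $\alpha$, and let $\omega_\beta$ be the phase of the expectation. Then

$$\sum_\beta\big|\mathbb E_D[\chi'(D)\Pr(\beta\mid\alpha,D)]\big|\le\mathbb E_D\max_\beta\operatorname{Re}\big(\overline{\omega_\beta}\,\chi'(D)\big).$$

At most $n(o/(4n)+1)\le3o/4$ of the $o$th roots of unity lie within angle $\pi/(4n)$ of some $\omega_\beta$. Each root is taken by $\chi'(D)$ with probability at least $1/(2o)$. So the right side is at most

$$1-\tfrac18\big(1-\cos\tfrac{\pi}{4n}\big)\le1-\tfrac1{32n^2}.$$

Each full group thus contracts $\sum_\alpha|z_\alpha|$ by this factor, and a final shorter group does not increase it. The sum starts at 1. Since $K\ge Cn^2\log^2m$, (4) holds for large $C$. ∎

**Lemma D.3.** *$J(x)\le J(0)+O(\log^2n)$ for every $x$.*

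*Proof.* Write $t=i2^k+\phi$ with $0\le\phi<2^k$. If $m\le\phi\le2^k-m$, both windows of $\iota(t)$ lie below node $i$. Their mutual information given that this node has label $\alpha$ is a number $\iota_\alpha(\phi)\le m\log n$ that does not depend on $i$. Conditioning on the label changes mutual information by at most $\log n$. The other values of $\phi$ contribute at most $2m^3\log n/2^k\le2\log n$ to $J(x)$. Therefore

$$J(x)=\frac1{2^k}\sum_{\phi=m}^{2^k-m}\sum_\alpha\iota_\alpha(\phi)\,G_\alpha\big(\kappa(x-\phi)\big)+O(\log n),$$

where $\kappa$ is the inverse of $2^k$ modulo $m$. By Lemma D.2, $J(x)=J(e)+O(\log n)$, where $e=x\bmod m_0$.

It remains to compare $J(e)$ with $J(0)$ for $1\le e<m_0$. An interval $Z$ of length $e$ is a union of at most $2\log e+2$ dyadic blocks. Given their labels, $X_Z$ is independent of the other tokens. So $I(X_Z;X_{Z^c})\le(2\log e+2)\log n$.

Adding $X_Z$ to one argument of a mutual information between other tokens changes it by at most this amount. Four such additions or removals move the two windows from $t$ to $t+e$. Since $e<2n$, we get $\iota(t+e)\le\iota(t)+O(\log^2n)$ for every multiple $t$ of $m$ with $t+e\in[m,L-m]$. Summing over these $t$ gives $J(e)\le J(0)+O(\log^2n)$. ∎
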